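# Differentially Private Time Sharing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clients that share a resource can detect one another by watching the service they receive. The differentially private allocators of Angel et al. and Chen et al. hide one request in one round, and their guarantees weaken as the victim stays longer. We ask how much delay it takes to hide a whole job.

We study a divisible resource shared by jobs whose sizes lie in $[1,P]$ and are declared on arrival. The victim's job is fixed in advance. An adaptive attacker controls all other jobs and observes their shares forever. We give an $(\epsilon,\delta)$-private allocator that, at any fixed load below capacity with bounded bursts, finishes each job with probability $1-\delta$ and slowdown $O(\sqrt{\log P}\,\log(1/\delta)/\epsilon+\log^2(1/\delta)/\epsilon^2)$. We also prove a lower bound for all online allocators. For constant $\epsilon$, the optimal slowdown is $(\log P)^{1/2+o(1)}$ when $\delta=(\log P)^{-c}$ with $c>2$, and $\Theta(\log P)$ when $\delta=P^{-c}$ with $c>0$. If clients see only completion notices, which the allocator may delay, the dependence on $P$ disappears.

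**KEYWORDS:** Differential Privacy; Resource Allocation; Scheduling; Side Channels

## 1 INTRODUCTION

A processor, a network link or a pool of messaging channels serves its clients over many rounds. Whatever one client takes is missing from the service of the others, so colluding clients can infer that a victim is active. The activity worth hiding, such as a computation or a download, rarely fits in one round. A long job is also hard to hide, because the attacker has many rounds over which to average out noise.

**Existing Resource Allocators.** Angel, Kannan and Ratliff [1] protect a round with differential privacy (DP) by adding dummy requests. Chen et al. [5] improve utilization by analyzing only what the attacker sees. They observe that random allocation is itself a source of privacy, and that negative noise is useful. Their analysis covers one round, and they identify multi-round privacy loss and waiting time as remaining concerns. Composing a per-round guarantee over $x$ rounds gives a bound that grows at least like $\sqrt x$. It has been unclear how much of this growth is necessary.

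**Our Solution.** We require one guarantee for the victim's entire job, and measure its cost by *slowdown*: a job's response time divided by its size. Sizes in $[1,P]$ span about $\log P$ time scales. Padding every scale with dummies incurs $\log P$ overheads. Zero-mean noise accumulates only to order $\sqrt{\log P}$ in a typical round, but it reaches order $\log P$ somewhere during a long job. There it meets the capacity constraint, which the attacker can detect.

Our main allocator keeps a population of lottery tickets and resamples it from each time scale to the next. Resampling supplies zero-mean noise and cannot exceed capacity. It also treats the victim's tickets exactly like dummies, so the victim pays for privacy only when its tickets are created.

**Contributions.** The results below are stated for constant $\epsilon$, load and burstiness, in the model of Section 2.1.

- **A lower bound for all online allocators.** If $\delta$ is below a small multiple of $1/\log P$ and each job must be on time with probability $10/11$, the slowdown is $\Omega(\sqrt{\log P})$. This holds even on a nearly empty system (Theorem 1).
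- **Allocators that nearly match it.** At any load below capacity, we achieve slowdown $O(\sqrt{\log P}\log(1/\delta)+\log^2(1/\delta))$, and also $O(\log(P/\delta))$, with each job on time with probability $1-\delta$ (Theorems 3 and 4). In the range of Corollary 6, the remaining gap is $O(\sqrt{\log(1/\delta)})$. It is constant when $\delta$ is polynomially small in $P$.
- **A separation between views.** If clients see only completion notices, slowdown $O(\log(1/\delta))$ suffices for every $P$ (Theorem 5).

## 2 BACKGROUND

### 2.1 Problem Definition

**Parties and Procedure.** Time runs in rounds $t=0,1,\dots$, each supplying one unit of a divisible resource. Job $i$ has a release round $r_i$ and a size $x_i\in[1,P]$. A trusted allocator learns of a job and its size on release, and knows nothing about future releases. In each round it gives released jobs nonnegative *shares* summing to at most 1. A job finishes when its shares total $x_i$, and receives no more.

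**Adversary Model.** In each round the attacker releases any finite set of jobs, chosen using its earlier observations. Its *view* is the share of each of its jobs in every round, over the infinite horizon.

**Definition 1 (Privacy).** *An allocator is $(\epsilon,\delta)$-private if, for every attacker, every victim job $(r,x)$ and every event $E$ of the view,*
$$\Pr[E\mid\text{victim present}]\le e^\epsilon\Pr[E\mid\text{victim absent}]+\delta,$$
*and the same holds with the two cases exchanged.*

This is joint DP [15] against an adaptive coalition. The attacker may know $(r,x)$, but this pair is fixed before the execution.

**Utility.** Privacy must hold on all inputs. Timely service is required only on fixed workloads that satisfy a size-sensitive form of the token-bucket condition [7].

**Definition 2 (Slowdown).** *A workload is $(\rho,\sigma)$-bounded if, for every $y>0$ and every interval $I$ of rounds, the jobs of size at most $y$ released in $I$ have total size at most $\rho|I|+\sigma y$. An allocator has slowdown $S\ge1$ with miss probability $\beta$ if, on each such workload, each job $(r,x)$ finishes before round $r+\lceil Sx\rceil$ with probability at least $1-\beta$.*

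Without privacy, serving the smallest job first has slowdown $O(\sigma/(1-\rho))$ for every $P$. Indeed, if jobs of size at most $x$ saturate the resource for a maximal run of $n$ rounds, then $n\le\rho n+\sigma x$.

| Notation | Description |
|---|---|
| $P\ge2$, $J=\lceil\log_2P\rceil$ | Largest size and number of doublings |
| $\rho\in[0,1)$, $\sigma\ge2$ | Load and burstiness |
| $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ | Privacy parameters |
| $\Lambda$ | $\ln(1/\delta)$ |
| $O_\rho(\cdot)$ | Hides a factor depending only on $\rho$ |

**Table 1: Notation and standing assumptions.**

### 2.2 A Primer on the Tools

We use post-processing, basic adaptive composition and the Laplace mechanism [9]. Chaining Definition 1 shows that $m\le1/\epsilon$ victim jobs are jointly hidden with parameters $(m\epsilon,3m\delta)$. We also use three standard inequalities.

- *Hoeffding.* If $\xi$ is the centered average of $N$ independent indicators, then $\mathbb Ee^{\theta\xi}\le e^{\theta^2/(8N)}$ for real $\theta$, and $\Pr[|\xi|>z]\le2e^{-2Nz^2}$.
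- *Ville.* A nonnegative supermartingale starting at 1 ever exceeds $z$ with probability at most $1/z$.
- *Doob.* A nonnegative submartingale $M_0,\dots,M_n$ ever exceeds $z$ with probability at most $\mathbb EM_n/z$.

## 3 MODELING TIME SHARING

We first show what the attacker's view forces on every allocator. We then describe the structure shared by our two main mechanisms.

### 3.1 Attacker's Strategy

Consider the two halves of an interval. If their utilizations fluctuate relative to each other, a convex function of utilization increases when we pass to one of the halves. Otherwise the first half predicts the second. A victim released at the midpoint then cannot displace much of the attacker's service unnoticed, so it must raise utilization. Since utilization is at most 1, these increases cannot continue for long.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $m=\lfloor\min\{\sigma/2,1/\epsilon\}\rfloor$, and let $\lambda\ge1$ satisfy*
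$$\beta\le e^{-\lambda}/4,\qquad \delta\le\epsilon e^{-\lambda}/(96J).$$
*Every $(\epsilon,\delta)$-private allocator with slowdown $S$ and miss probability $\beta$ on $(0,\sigma)$-bounded workloads has*
$$S\ge c_0\min\{mJ,\ \sqrt{\lambda J}/\epsilon\}.$$

*Proof.* Rounding up costs a factor of at most 2, so assume $S$ is an integer. Assume also $S\le mJ$, since otherwise we are done. Put
$$\theta=\min\{\lambda,S/m\},\qquad u=\frac{\theta m}{S},\qquad \kappa=\min\Big\{\frac u{16},\Big(\frac u{128m\epsilon}\Big)^2\Big\}.$$
Then $1/J\le u\le1$.

We use only workloads with at most $m$ jobs of each size $1,2,4,\dots,2^{J-1}$. They are $(0,\sigma)$-bounded, since the jobs of size at most $y$ total less than $2my$. For an interval $I$, let $Y(I)\in[0,1]$ be the total share given out in $I$, divided by $|I|$. For a workload $W$, define
$$\Phi(W,I)=\mathbb E_W\,e^{\theta Y(I)}\in[1,e^\theta].$$

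Suppose $|I|=S2^{j+1}$ and all sizes in $W$ exceed $2^j$. Let $I_1,I_2$ be the first and second halves of $I$. Form $W'$ by adding $m$ jobs of size $2^j$, released at the start of $I_2$. Write $\Phi=\Phi(W,I)$, $\Phi_a=\Phi(W,I_a)$ and $\Phi'=\Phi(W',I_2)$. We claim that
$$\max\{\Phi_1,\Phi_2,\Phi'\}\ge(1+\kappa)\Phi.\tag{1}$$

To prove (1), suppose $\Phi_1,\Phi_2\le(1+\kappa)\Phi$. Write $\mathbb E$ and $\mathbb E'$ for expectations under $W$ and $W'$. In either execution, let $Y_a$ be the share given *to jobs of $W$* in $I_a$, divided by $|I_a|$. Set $U_a=e^{\theta Y_a/2}$ and $G=U_2^2-U_1^2$.

*The halves are close.* Since $\Phi=\mathbb EU_1U_2$,
$$0\le\mathbb E(U_1-U_2)^2=\Phi_1+\Phi_2-2\Phi\le2\kappa\Phi,\qquad \mathbb E(U_1+U_2)^2\le6\Phi.$$
Thus $\Phi_2\ge(1-\kappa)\Phi$, and Cauchy–Schwarz gives $\mathbb E|G|\le4\sqrt\kappa\,\Phi$.

*Privacy keeps them close.* An attacker that owns $W$ observes $G$, and $|G|\le e^\theta$. Apply privacy for the $m$ new jobs to the positive and negative parts of $G$. Using $e^{m\epsilon}-1\le2m\epsilon$,
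$$|\mathbb E'G-\mathbb EG|\le2m\epsilon\,\mathbb E|G|+6m\delta e^\theta\le\frac u{16}\Phi+\frac1{16J}\le\frac u8\Phi.$$
The allocator is online, so $\mathbb E'U_1^2=\mathbb EU_1^2$. Hence
$$\mathbb E'U_2^2\ge\Phi_2-\frac u8\Phi\ge\Big(1-\frac{3u}{16}\Big)\Phi.$$

*The new jobs raise utilization.* Let $T$ be their total share in $I_2$, divided by $|I_2|$. Each finishes within $I_2$ with probability at least $1-\beta$. So $\theta T\le u$ and $\mathbb E'[u-\theta T]\le\beta u$. Since $e^{\theta T}\ge1+u-(u-\theta T)$,
$$\Phi'=\mathbb E'[U_2^2e^{\theta T}]\ge(1+u)\Big(1-\frac{3u}{16}\Big)\Phi-\beta ue^\theta\ge\Big(1+\frac{3u}8\Big)\Phi.$$
This proves (1).

Start from the empty workload and an interval of length $S2^J$. Apply (1) for $j=J-1,\dots,0$, each time keeping a maximizing workload and interval. We obtain $(1+\kappa)^J\le e^\theta$, so $\kappa\le2\theta/J$.

If $\kappa=u/16$, this gives $S\ge mJ/32$. Otherwise it gives $S\ge\sqrt{\theta J}/(182\epsilon)$, which is the desired bound when $\theta=\lambda$. When $\theta=S/m$, it implies $S\ge J/(182^2m\epsilon^2)\ge mJ/182^2$. ∎

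Taking $\lambda=1$ covers $\beta\le1/11$ and $\delta\le\epsilon/(300J)$. By Markov's inequality, the bound therefore also applies to guarantees on each job's expected slowdown.

### 3.2 Design Space

Fix the constants
$$\gamma=\frac1{\lceil12/(1-\rho)\rceil},\qquad R=\frac2{\gamma^3},\qquad L=\ln\frac{6R}{\gamma\delta}=O_\rho(\Lambda).$$
Each mechanism chooses an integer $\ell\ge\sigma$.

**Frames.** For $0\le j\le J$, divide time into consecutive *level-$j$ frames* of length $\ell_j=2^j\ell$, starting at round 0. Write $v_j(t)$ for the one containing $t$. The *parent* of a frame is the frame one level higher that contains it.

A job of size $x$ has *class* $j=\lceil\log_2x\rceil$. Its *window* is the first $R$ level-$j$ frames that start at or after its release. It is *active* throughout a frame of its window if it is unfinished when that frame starts. It is dropped if it is unfinished when the window ends. A job that finishes therefore has slowdown at most
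$$S=2(R+1)\ell=O_\rho(\ell).\tag{2}$$

**Nominal Shares.** For a level-$j$ frame $v$, let $Q_v$ be the total original size of the active class-$j$ jobs. Define
$$V_j=\frac{\ell_j}\gamma,\qquad p_v=\frac{V_j}{V_j+Q_v},\qquad a_j(t)=\prod_{h=0}^jp_{v_h(t)},\qquad a_{-1}(t)=1.$$
Each class thus passes a fraction $p_v$ of what it receives to the larger classes. The *nominal share* of an active class-$j$ job is $f_i(t)=a_j(t)x_i/V_j$. It is zero for inactive jobs. The nominal shares of class $j$ sum to $a_{j-1}(t)-a_j(t)$, so
$$\sum_{i:\ \mathrm{class}(i)\le j}f_i(t)=1-a_j(t).\tag{3}$$

**Noisy Offers.** Nominal shares would reveal the victim, so a mechanism makes noisy *offers* instead. A job takes the smaller of its offer and its remaining need. Call job $i$ *well served* if, at the end of every frame of its window,
$$\text{total offer so far}\ \ge\ (1-2\gamma)(\text{total nominal share so far})-\gamma x_i.\tag{4}$$

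**Lemma 2.** *Suppose that, on a $(\rho,\sigma)$-bounded workload, each job is well served with probability at least $1-2e^{-L}$. Then each job finishes in its window with probability at least $1-\delta$.*

The proof is in Appendix A.1.

## 4 NOISY MECHANISMS

We give three mechanisms, named LOT, LAP and HLD. Each is $(\epsilon,\delta)$-private for its view on all inputs. Table 2 lists their slowdowns on $(\rho,\sigma)$-bounded workloads.

| | Attacker's view | Slowdown, in $O_\rho(\cdot)$ | Miss probability |
|---|---|---|---|
| LOT | Shares in every round | $\sigma+\sqrt J\Lambda/\epsilon+\Lambda^2/\epsilon^2$ | $\delta$ |
| LAP | Shares in every round | $\sigma+(J+\Lambda)/\epsilon$ | $\delta$ |
| HLD | Notices only | $\sigma+\Lambda/\epsilon$ | $0$ |

**Table 2: Summary of the mechanisms.**

### 4.1 Lottery Mechanism (LOT)

Set
$$K=\frac{28RL}{\gamma\epsilon},\qquad \ell=\lceil\sigma+K\sqrt J+K^2\rceil,\qquad N=\Big\lceil\frac{48L(J+\ell)}{\gamma^2}\Big\rceil.$$
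Since $\ell(\ell-K^2)\ge K^2J$ and $N\le49L(J+\ell)/\gamma^2$,
$$\ell\ge K\sqrt{J+\ell}\ge4R\sqrt{NL}/\epsilon.\tag{5}$$

Every frame holds $N$ tickets, each labeled with a job or the dummy symbol $\bot$. Level-$J$ frames have a notional parent holding only dummies. Labels are drawn when a frame starts, higher levels first. The $N$ labels of a level-$j$ frame $v$ are drawn independently as follows.

- With probability $p_v$, copy the label of a uniformly random ticket of the parent.
- With probability $\gamma(1-p_v)$, use $\bot$.
- For each active class-$j$ job $i$, use $i$ with probability $(1-\gamma)x_i/(V_j+Q_v)$.

In round $t$, each job is offered the fraction of tickets of $v_0(t)$ that bear its label. These offers always sum to at most 1.

**Theorem 3.** *LOT is $(\epsilon,\delta)$-private. On $(\rho,\sigma)$-bounded workloads, it has miss probability at most $\delta$ and slowdown $O_\rho(\sigma+\sqrt J\Lambda/\epsilon+\Lambda^2/\epsilon^2)$.*

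*Proof.* Appendix A.2 verifies the hypothesis of Lemma 2, which with (2) gives the utility claim. We prove privacy here.

Fix the attacker's coins and a victim of size $x$ and class $j$. The *masked transcript* lists all labels in the order drawn, with the victim's label replaced by $\bot$. It determines the attacker's shares, its releases and which of its jobs are active. It suffices to prove privacy for this transcript.

*Only $R$ draws differ.* For a frame $v$, let $\pi_v$ be the distribution of one label that LOT would use given the masked parent and only the attacker's jobs. It is a function of the masked past. Without the victim, the labels of $v$ are independent draws from $\pi_v$.

With the victim, the masked labels have the same conditional law in every frame except the $R$ level-$j$ frames of its window. This is because copying commutes with masking, and the victim enters $Q_v$ only in those frames.

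Consider one of those frames, and let $Q$ be the total size of the attacker's active class-$j$ jobs. If the victim is active, the probability of each attacker label is multiplied by $1-\alpha$, where
$$\alpha=\frac{x}{V_j+Q+x}\le\frac\gamma\ell.$$
The lost probability moves to $\bot$. If the victim has finished, nothing changes. Given the masked past, the frame's law is a mixture of these two cases.

*Dummies are present at these draws.* Fix a frame $v$ of the window. Let $b_h$ be the fraction of dummies in its level-$h$ ancestor, with $b_{J+1}=1$, and put $Z_h=\gamma-b_h$. In either execution, for $j<h\le J$,
$$Z_h=pZ_{h+1}+\xi_h.$$
Here $p\in[0,1]$ is determined before the ancestor's draw. Given the past, $\xi_h$ is a centered average of $N$ independent indicators.

Write $z^+=\max\{z,0\}$. Then $Z_h^+\le|pZ_{h+1}^++\xi_h|$, so Hoeffding's inequality gives
$$\mathbb E[\cosh(\theta Z_h^+)\mid\text{past}]\le e^{\theta^2/(8N)}\cosh(\theta Z_{h+1}^+).$$
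Start from $Z_{J+1}^+=0$ and take $\theta=2N\gamma/J$. Markov's inequality yields
$$\Pr[b_{j+1}<\gamma/2]\le2e^{-N\gamma^2/(2J)}\le2e^{-L}.$$
The dummy probability $q_v=\pi_v(\bot)$ is a convex combination of $b_{j+1}$ and $\gamma$. Outside this event it is at least $\gamma/2$.

*The likelihood ratio is small.* Let $B_v$ count the masked labels of $v$ equal to $\bot$. Call a transcript *good* if all $R$ frames of the window satisfy
$$q_v\ge\gamma/2,\qquad |B_v-Nq_v|\le N\gamma/\ell+\sqrt{NL}.$$
Given the unmasked past, $B_v$ is binomial with mean within $N\alpha$ of $Nq_v$. In either execution, the transcript is therefore good except with probability $R(2e^{-L}+2e^{-2L})\le\delta$.

For an active victim, the log likelihood ratio of frame $v$ is
$$(N-B_v)\ln(1-\alpha)+B_v\ln\Big(1+\frac{\alpha(1-q_v)}{q_v}\Big).$$
We have $|\ln(1+z)-z|\le z^2$ for $z\ge-1/2$. On a good transcript $\alpha/q_v\le2/\ell$, so the absolute value of this expression is at most
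$$\frac\alpha{q_v}|B_v-Nq_v|+\frac{N\alpha^2}{q_v^2}\le\frac{2\sqrt{NL}}\ell+\frac{5N}{\ell^2}\le\frac\epsilon R,$$
by (5). The likelihood ratio of the mixture lies between 1 and that of the active case, so it obeys the same bound.

All other frames contribute a factor of 1. Good transcripts thus have likelihood ratio in $[e^{-\epsilon},e^\epsilon]$, which proves both directions of Definition 1. ∎

The proof needs dummies at only $R$ draws. They may die out in many of the shorter frames inside the victim's window, at no cost to privacy. This is how LOT avoids a union bound over the victim's lifetime.

### 4.2 Laplace Mechanism (LAP)

When $\delta$ is polynomially small in $P$, that union bound is affordable, and explicit noise does better. Set
$$\ell=\lceil\sigma+4R(J+L)/\epsilon\rceil,\qquad \nu=\frac\gamma{4(J+L)}.$$

- At the start of each frame $v$, draw independent Laplace noise $\zeta_v$ of scale $\nu$, and put $\tilde p_v=p_ve^{\zeta_v}$.
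- In round $t$, give each active class-$j$ job the tentative offer $e^{-\gamma}(x_i/V_j)\prod_{h\le j}\tilde p_{v_h(t)}$.
- Make these offers if they sum to at most 1. Otherwise leave the round idle.

**Theorem 4.** *LAP is $(\epsilon,\delta)$-private. On $(\rho,\sigma)$-bounded workloads, it has miss probability at most $\delta$ and slowdown $O_\rho(\sigma+(J+\Lambda)/\epsilon)$.*

The proof is in Appendix A.3.

### 4.3 Holding Mechanism (HLD)

A batch service need not reveal a job's progress. In the *notice model*, a client sees only a notice that its job has been completed or rejected. The allocator may delay notices, and slowdown is measured at the completion notice. HLD admits jobs by a noisy load test and holds each result until a fixed deadline.

**Theorem 5.** *In the notice model, HLD is $(\epsilon,\delta)$-private. On $(\rho,\sigma)$-bounded workloads, it has miss probability $0$ and slowdown $O_\rho(\sigma+\Lambda/\epsilon)$.*

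The construction and proof are in Appendix A.4.

## 5 EVALUATION

We compare the mechanisms analytically with the lower bound. Let $S^*$ be the infimum slowdown of $(\epsilon,\delta)$-private allocators with miss probability $\delta$, when clients see their shares.

**Corollary 6.** *Fix $\rho$, $\sigma$ and $\epsilon$. If $\delta\le(\epsilon/(96J))^2$ and $\Lambda=O(J)$, then*
$$\Omega\big(\sqrt{J\Lambda}\big)\le S^*\le O\big(\min\{\sqrt J\,\Lambda,\ J\}\big).$$
*In particular, as $P\to\infty$:*

- *$S^*=(\log P)^{1/2+o(1)}$ if $\delta=(\log P)^{-c}$ for a constant $c>2$;*
- *$S^*=\Theta(\log P)$ if $\delta=P^{-c}$ for a constant $c>0$.*

*Proof.* Apply Theorem 1 with $\lambda=\Lambda/2$ and $\beta=\delta$. For the upper bound, use LOT if $\Lambda\le\sqrt J$, and LAP otherwise. ∎

**Dependence on $\epsilon$.** Let $\epsilon$ vary, take $\sigma=2/\epsilon$, and keep the corollary's conditions on $\delta$. The lower bound becomes $\Omega(\sqrt{J\Lambda}/\epsilon)$. LAP matches it up to a constant when $\Lambda=\Theta(J)$. LOT matches it up to $O(\sqrt\Lambda)$ when $\Lambda\le\epsilon\sqrt J$.

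**Dependence on the View.** For constant $\epsilon$ and $\delta=(\log P)^{-3}$, HLD has slowdown $O(\log\log P)$. Revealing shares raises the optimum to $(\log P)^{1/2+o(1)}$. The choice of view, which Chen et al. [5] emphasize for one round, thus changes the asymptotic cost over many rounds.

## 6 DISCUSSION

### 6.1 Other Settings

**Indivisible Resources.** Suppose each round supplies $k$ identical indivisible resources, and a job of size $x$ needs $kx$ of them, possibly several per round. Theorem 1 applies, since this only restricts the allocator.

For an upper bound, simulate LOT or LAP on sizes $(1+\gamma)x$. The simulated workload is $((1+\gamma)\rho,\sigma)$-bounded, and $(1+\gamma)\rho<1$. Assign each real resource independently, using the simulated shares as probabilities, and discard wins by finished jobs. The attacker could generate its wins from its simulated shares, so privacy is preserved.

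A job that finishes in the simulation has $(1+\gamma)kx$ expected wins. By the Chernoff bound, it falls short with probability at most $e^{-\gamma^2kx/3}$. The slowdown bounds therefore hold with miss probability $2\delta$ for jobs with $kx\ge3\Lambda/\gamma^2$.

**Several Victim Jobs.** A client with $g$ jobs fixed in advance is protected by running any of the mechanisms with parameters $(\epsilon/g,\delta/(3g))$.

### 6.2 Limitations

Our bounds do not determine the exact dependence on $\delta$ between the two regimes of Corollary 6, and the first regime is tight only up to $O(\sqrt{\log\log P})$. Theorem 1 does not cover fixed $\delta$ with $P\to\infty$. We give no upper bound for pure DP.

The mechanisms need declared sizes and the parameters $\rho,\sigma,P$. On workloads that are not bounded they remain private, but may drop many jobs. We do not cover an attacker that triggers the victim's release at an adaptively chosen time. Finally, the constants are large polynomials in $1/(1-\rho)$, and we claim no practical performance.

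## 7 RELATED WORK

**Private Allocation.** The closest works are those of Angel et al. [1] and Chen et al. [5]. Making the victim look like a dummy comes from the former. Obtaining privacy from the random allocation itself comes from the constant-noise mechanism of the latter. Joint DP is due to Kearns et al. [15]. The privacy proofs for LAP and HLD follow the billboard approach of Hsu et al. [13].

**Scheduler Side Channels.** Kadloor et al. [14] and Gong and Kiyavash [12] measure scheduler leakage by correlation and by mutual information. Beams et al. [2] isolate clients that opt in to privacy. Chen, Sanyal and Mohan [4] add noise to real-time schedules. NetShaper [17] shapes traffic under DP, with a guarantee that degrades with stream length through composition. We know of no earlier near-matching bounds on the slowdown needed to hide a whole job.

**Continual Observation.** Dyadic time intervals are standard in private counting [3, 10]. Cohen et al. [6] prove a logarithmic lower bound for online counters by repeatedly halving an interval and using causality, under a similar restriction on $\delta$. Theorem 1 borrows that outline. Their result concerns a published count, which an allocator need not reveal. Our potential draws on the fact that a bounded sequence cannot fluctuate strongly at all scales, used for prediction by Drucker [8] and by Qiao and Valiant [16].

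**Lotteries and Resampling.** Tickets as resource rights come from lottery scheduling [18]. Copying labels from a parent population is the Wright–Fisher model of neutral drift [19]. LOT uses a classical property of that model: merging two labels gives a process of the same kind.

## 8 CONCLUSION

A job of declared size can be hidden from an adaptive coalition for its entire lifetime, at any load below capacity with bounded bursts. When clients see their shares and $\delta$ is small, this requires a slowdown that grows with the range of job sizes. For constant $\epsilon$, the growth is $(\log P)^{1/2+o(1)}$ or $\Theta(\log P)$ in the two regimes of Corollary 6. Closing the remaining gap in $\delta$ and handling undeclared sizes are open problems.

## A PROOFS FOR THE NOISY MECHANISMS

### A.1 Well-Served Jobs Finish (Lemma 2)

Let $c_i$ be the total nominal share of job $i$. Each frame of its window contributes at most $\gamma x_i$, so always $c_i\le R\gamma x_i$. Before its last active frame, the job has been offered less than $x_i$. If it is well served, (4) therefore gives
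$$c_i\le\Big(\frac{1+\gamma}{1-2\gamma}+\gamma\Big)x_i\le(1+5\gamma)x_i.\tag{6}$$

Fix a job of size $x$ and class $j$, with window $[t_1,t_2)$ of length $D=R\ell_j$. Note that $\gamma D=2\ell_j/\gamma^2$. Below, we consider only jobs of class at most $j$. Those released in an interval $I$ have total size at most $\rho|I|+\ell_j$. Extend time to negative rounds, with no jobs and $a_j=1$.

*Badly served jobs contribute little.* Jobs whose windows meet $[t_1-D/\gamma,t_2)$ are released within an interval of length $D/\gamma+2D+\ell_j$. Their total size is at most $2D/\gamma$. Let $X$ be the sum of $c_i$ over those that are not well served. Then $\mathbb EX\le4RDe^{-L}$.

By Markov's inequality, $X\le\gamma D$ and the fixed job is well served, except with probability $(4R/\gamma+2)e^{-L}\le\delta$. Assume both events hold.

*Find a round with little active work.* Let $t_0$ be the last round in $[t_1-D/\gamma,t_1]$ with $a_j(t_0)>\gamma$. If there is none, let $t_0=t_1-D/\gamma$. Put $n=t_2-t_0\ge D$. The jobs active at $t_0$ have total size at most $2\gamma n$, as follows.

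- If $a_j(t_0)>\gamma$, each factor $p_{v_h(t_0)}$ with $h\le j$ exceeds $\gamma$. So $Q_{v_h(t_0)}<\ell_h/\gamma^2$, and these sum to at most $\gamma D$.
- Otherwise $n\ge D/\gamma$. The active jobs were released in the last $D+\ell_j$ rounds, so their total size is at most $2D\le2\gamma n$.

*Count the capacity passed upward.* Jobs whose windows start in $(t_0,t_2)$ have total size at most $\rho n+2\ell_j\le(\rho+\gamma)n$. By (3) and (6),
$$\sum_{t=t_0}^{t_2-1}(1-a_j(t))\le(1+5\gamma)(\rho+3\gamma)n+X\le(\rho+9\gamma)n\le(1-3\gamma)n.$$
So $a_j$ sums to at least $3\gamma n$ over $[t_0,t_2)$. By the choice of $t_0$, rounds before $t_1$ contribute at most $1+\gamma n\le2\gamma n$. Hence
$$\sum_{t=t_1}^{t_2-1}a_j(t)\ge\gamma D\ge2V_j.$$

If the fixed job were unfinished at $t_2$, it would have been active throughout, with nominal share at least $2x$. By (4), it would have been offered at least $(2-5\gamma)x\ge x$, a contradiction. ∎

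### A.2 Lottery Mechanism

Fix a workload and a job $i$ of class $j$. We show that LOT serves it well with probability at least $1-2e^{-L}$.

Give every frame an independent random seed. For each ticket, the seed holds a uniform number that selects among the outcomes in Section 4.1, and a uniform index of a parent ticket. Labels of classes below $h$ occur only at levels below $h$. By induction on time, the offers to those classes depend only on the seeds below level $h$. The same is then true of $p_v$ at those levels, and of $a_{h-1}(t)$.

For a frame $v$ of level $h\le j$ inside the job's window, let $n_v$ count its tickets labeled $i$, and put
$$A_v=\sum_{t\in v}a_{h-1}(t)\le\ell_h.$$
At the time of the draw, $n_v$ is binomial with mean
$$\mu_v=\begin{cases}p_v\,n_{\mathrm{parent}(v)}&h<j,\\ N(1-\gamma)p_v(x_i/V_j)\,\mathbb 1[i\text{ active in }v]&h=j.\end{cases}$$

Fix the end of a frame of the window, and let $F$ be the job's nominal share up to then. Summing over the level-$h$ frames up to that time, define
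$$G_h=\frac1N\sum_vn_vA_v,\qquad \bar G_h=\frac1N\sum_v\mu_vA_v.$$
Then $G_0$ is the job's total offer, and $\bar G_j=(1-\gamma)F$. A parent's $A$-value is the sum of $p_vA_v$ over its two children. Hence $\bar G_h=G_{h+1}$ for $h<j$.

Fix $h$, and put
$$d=j-h,\qquad \kappa_h=\frac\gamma42^{-d/2},\qquad \theta_h=\frac{2N\kappa_h}{\ell_h}.$$
Condition on all seeds below level $h$. This fixes every $A_v$ at level $h$. Reveal the other seeds in the order LOT uses them. Given the past, each $n_v$ is still binomial with mean $\mu_v$. With $z=\theta_hA_v/N\le2\kappa_h$,
$$\mathbb E[e^{-zn_v}\mid\text{past}]\le e^{-\mu_v(1-e^{-z})}\le e^{-(1-\kappa_h)z\mu_v}.$$

Thus $\exp(\theta_h((1-\kappa_h)\bar G_h-G_h))$ is a supermartingale as level-$h$ frames are added. By Ville's inequality, except with probability $e^{-(d+1)L}$, at all times
$$G_h\ge(1-\kappa_h)\bar G_h-(d+1)L/\theta_h.\tag{7}$$

Over all $h\le j$, these failure probabilities sum to at most $2e^{-L}$. Also $\sum_h\kappa_h\le\gamma$, and
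$$\sum_{h\le j}\frac{(d+1)L}{\theta_h}\le\frac{2L\ell_j}{N\gamma}\sum_{d\ge0}(d+1)2^{-d/2}\le\frac{48L\ell x_i}{N\gamma}\le\gamma x_i.$$
Here the series is less than 12, and $\ell_j\le2\ell x_i$. Chaining (7) over the levels gives $G_0\ge(1-\gamma)^2F-\gamma x_i$, which implies (4). ∎

### A.3 Laplace Mechanism (Theorem 4)

**Utility.** Call round $t$ *calm* if $|\sum_{h\le j}\zeta_{v_h(t)}|\le\gamma$ for every $j\le J$. Since $\mathbb Ee^{\pm\zeta_v/(2\nu)}=4/3$, Doob's inequality shows that a round fails to be calm with probability at most $2(4/3)^{J+1}e^{-2(J+L)}$.

Calmness is constant within a level-0 frame, and a window contains at most $R2^J$ such frames. Since $R\le e^L$ and $J\ge1$, a given window is entirely calm except with probability $2e^{-L}$.

In a calm round, each tentative offer lies in $[e^{-2\gamma}f_i(t),f_i(t)]$. By (3) the offers sum to at most 1, so they are made. A job with a calm window is therefore well served. Lemma 2 and (2) give the utility claim.

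**Privacy.** Fix the attacker's coins. Consider a hybrid execution in which the victim is present, but its tentative offer is left out of the capacity test. Under the same noise, the hybrid equals the real execution whenever the victim's window is calm. The two views thus differ in total variation by at most $2e^{-L}\le\delta/e$.

In the hybrid and in the execution without the victim, the view is the same function of the sequence $(\tilde p_v)$. Given the earlier terms, the victim changes $\ln p_v$ in at most $R$ frames, each time by at most $\ln(1+x/V_j)\le\gamma/\ell$. The two sequences therefore have log likelihood ratio at most $R\gamma/(\ell\nu)\le\epsilon$ in absolute value. Combining the two comparisons, and using $e^\epsilon\le e$, proves both directions of Definition 1. ∎

### A.4 Holding Mechanism (Theorem 5)

**Construction.** Use the frames and classes of Section 3.2, with
$$\tau=2+\frac4\epsilon\ln\frac2\delta,\qquad \ell=\lceil(\sigma+\tau)/\gamma\rceil.$$
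When a level-$j$ frame $v$ ends, let $X_v$ be the total size of the jobs of class at most $j$ released in it. Draw $\xi_v$ independently from the truncated Laplace density [11] on $[0,\tau]$, proportional to $e^{-\epsilon|\xi-\tau/2|/2}$.

- If $X_v+2^j\xi_v\le(1-\gamma)\ell_j$, admit the class-$j$ jobs released in $v$. Otherwise reject them.
- Serve admitted jobs at full rate, lowest class first.
- Send each admitted class-$j$ job its completion notice exactly $3\ell_j/\gamma$ rounds after admission.

**Notices are correct on every input.** The admitted jobs of class at most $j$ released in one level-$j$ frame have total size at most $(1-\gamma)\ell_j$. This is immediate if the frame passes its test. If it fails, apply induction to its two children; at level 0 nothing is admitted.

Suppose classes at most $j$ saturate the resource for $n$ consecutive rounds, following a round in which they did not. The work served was admitted during this run, so it was released in at most $n/\ell_j+3$ level-$j$ frames. Hence $n\le(1-\gamma)(n+3\ell_j)$, which gives $n\le3\ell_j/\gamma-3\ell_j$. An unsaturated round clears all admitted work of these classes. Every admitted job therefore finishes before its notice.

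**Utility.** On a bounded workload,
$$X_v+2^j\tau\le\rho\ell_j+2^j(\sigma+\tau)\le(\rho+\gamma)\ell_j\le(1-\gamma)\ell_j.$$
So every job is admitted, and the slowdown is $O(\ell/\gamma)=O_\rho(\sigma+\Lambda/\epsilon)$.

**Privacy.** The attacker's notices are determined by its own jobs and the noisy totals. A class-$j$ victim affects one total at each level $h\ge j$. Its effect there is equivalent to shifting $\xi_v$ by at most $\Delta_h=2^{j-h}\le1$.

On the common support, this shift changes the log density by at most $\epsilon\Delta_h/2$. The density is at most 1 at its center, and hence at most $\delta/2$ within distance 1 of either endpoint. The mass outside the common support is thus at most $\delta\Delta_h/2$. Since $\sum_h\Delta_h\le2$, adaptive composition gives $(\epsilon,\delta)$-privacy. ∎
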